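# Branching can raise the VC dimension of recurrent networks exponentially – an analytic example

Claude

*Autonomous unpublished manuscript*

## Abstract

For sigmoidal networks which process tree-structured data, the known upper bounds on the VC dimension are polynomial in the length of a sequence but exponential in the height of a tree. The known lower bounds are polynomial in both cases. We show that for a suitable activation function the exponential upper bound gives the true order. For every $\epsilon>0$ we construct a strictly increasing, real-analytic squashing function which is definable in an o-minimal structure and uniformly as close to the logistic function as desired. With this activation, every fixed recurrent architecture has VC dimension $O(t^{1+\epsilon})$ on sequences of length $t$, whereas one fixed folding architecture has VC dimension $2^{\Theta(t)}$ on binary trees of height $t$, even over an alphabet of ten symbols. The weights are unrestricted real numbers. The activation is built for this purpose, and the order for the logistic function itself remains open.

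**Keywords:** Recurrent networks, folding networks, VC dimension, learnability, analytic activation functions

## 1 Introduction

Terms, formulas, and parse trees differ from sequences in one respect: they branch. For a recurrent network this is a small change. The network is applied at every node as before, and it now receives several contexts instead of one. It is natural to ask whether learning becomes much harder.

The bounds collected by Hammer [10, Section 3] leave a wide range of answers. Fix an architecture with the logistic activation $\mathrm{sgd}(u)=1/(1+e^{-u})$. Its VC dimension on sequences of length $t$ is at most polynomial in $t$ [13]. On binary trees of height $t$ it is at least polynomial in $t$ and at most polynomial in $2^t$ [9]. The exponential term enters the generalization bounds in [10, Theorems 11 and 12]. It arises because the network is unfolded along the tree and the feedforward bound of Karpinski and Macintyre [11] is applied to the result. Later bounds for sigmoidal recursive and graph networks are polynomial in the number of nodes, too [5,16].

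One may suspect that unfolding is wasteful. The unfolded network is large, but it has few weights and small depth. For piecewise polynomial activations the suspicion is correct, since the layerwise counting of [3] gives $O(t^2)$. Small depth does permit more oscillation than was once conjectured, as the recent disproof of the $\tau$-conjecture for Newton polygons shows [7]. However, the number of bits which that construction yields exceeds the depth only by a power of its logarithm. We know of no superpolynomial lower bound in the height for any activation whose capacity on sequences is polynomial.

We give an exponential one. Our activation is monotonic, analytic, and o-minimal, and its VC dimension on sequences is nearly linear, which is better than the best known bound for the logistic function. Hence these properties together do not imply any subexponential bound in the height.

The closest earlier example is Sontag's analytic sigmoid with infinite VC dimension [17], and we borrow his device of adding the values at $u$ and $-u$. Specially designed analytic sigmoids also occur in approximation theory [15]. O-minimality rules out an infinite VC dimension for feedforward networks [14], but it gives no rate. The difficulty here is to hide a large capacity in the activation so that shallow trees reach it while *no* small network does, whatever its weights and inputs are. For this purpose we combine a generic choice of coefficients with the counting of sign matrices, which goes back to [1]. The simulation of arithmetic by sigmoidal neurons follows [12].

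Section 2 fixes the notation, and Section 3 states the main result. The activation is constructed in Section 4. Section 5 considers the consequences for learning. Proofs can be found in the appendix.

## 2 Network dynamics

We use the notation of [10]. A $k$-tree is either the empty tree $\perp$, of height $0$, or has the form $a(t_1,\dots,t_k)$ with a label $a\in\mathbb R^l$ and $k$-trees $t_i$. Sequences are $1$-trees.

**Definition 1** A feedforward network $f:\mathbb R^l\times(\mathbb R^d)^k\to\mathbb R^d$ and an initial context $y\in\mathbb R^d$ induce the encoding
$$f_y^{\rm enc}(\perp)=y,\qquad f_y^{\rm enc}(a(t_1,\dots,t_k))=f(a,f_y^{\rm enc}(t_1),\dots,f_y^{\rm enc}(t_k)).$$
A *folding network* computes $h\circ f_y^{\rm enc}$, where $h$ is a feedforward network with one linear output neuron. All other neurons have the activation $\sigma$. A tree is assigned class $1$ if the output is positive, and class $0$ otherwise. An *architecture* leaves the weights, the biases, and the initial context open; their total number is $W$. For $k=1$ it is called *recurrent*.

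Our upper bound does not depend on how the neurons are arranged, so we state it in a more general model.

**Definition 2** A *program* of length $s$ with $W\le s$ parameters is a list of $s$ instructions. Each instruction yields a real constant, a coordinate of the parameter vector $\theta\in\mathbb R^W$, the sum or product of two earlier values, or $\sigma$ of an earlier value. The last value is the output. A finite set of programs is *shattered* if for each of its subsets there is a $\theta$ for which exactly the programs in this subset have positive output.

An architecture together with an input tree of $n\ge1$ nodes gives a program of length $O(Wn)$, with the labels as its constants. The VC dimension on a set of trees is the largest number of trees in the set whose programs are shattered.

## 3 Capacity of the architecture

Denote by $\mathbb R_{\rm an}$ the real field expanded by the restricted analytic functions. This structure is o-minimal [6].

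**Theorem 3** *For all $\epsilon,\eta>0$ there are constants $C,c>0$ and a strictly increasing, real-analytic function $\sigma:\mathbb R\to(0,1)$ with limits $0$ and $1$, definable in $\mathbb R_{\rm an}$ and with $|\sigma-\mathrm{sgd}|<\eta$ on $\mathbb R$, such that the following holds.*

*(a) Every shattered set of programs of length at most $s$ with $W$ parameters has at most $C(Ws)^{1+\epsilon}$ elements. In particular, every architecture has VC dimension $O((W^2n)^{1+\epsilon})$ on real-labeled trees with at most $n$ nodes.*

*(b) There is one folding architecture with fan-out $2$ and encoding dimension $1$ which, for every sufficiently large $t$, shatters at least $2^{ct}$ trees of height at most $t$. Their labels are taken from a fixed alphabet of ten symbols.*

Thus, for fixed architectures with this activation, the largest orders of growth are as follows.

| inputs | lower bound | upper bound |
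|---|---|---|
| sequences of length at most $t$ | $\Omega(t)$ | $O(t^{1+\epsilon})$ |
| binary trees of height at most $t$ | $2^{ct}$ | $O(2^{(1+\epsilon)t})$ |

The linear bound for sequences is the standard one [13]; we recall the argument after the proof of (b). Part (b) extends to every larger fan-out, because the network can ignore the additional subtrees. The constant $c$ depends on $\epsilon$, and we do not optimize it.

The idea is the following. The activation contains a trigonometric series with very small coefficients. Its $m$-th designated frequency is exponential in $m$, and it is masked by polynomially many larger terms. A weighted sum of polynomially many values of $\sigma$ removes the mask. A tree computes this sum with height $O(\log m)$. The masking terms have generic coefficients, and this prevents small programs from profiting from the rest of the series.

## 4 The activation function

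Put
$$v(u)=\frac{u}{\sqrt{1+u^2}},\qquad x(u)=\frac{1-u^2}{1+u^2}.$$
As a function of $v$, the function $\mathrm{sgd}(u)-\frac12$ extends to a continuous, odd, strictly increasing function on $[-1,1]$. Let $R$ be one of its Bernstein polynomials on this interval, with uniform error less than $\eta/2$. Then $R$ is odd, $R(1)=\frac12$, and $R'\ge\mu$ on $[-1,1]$ for some $\mu>0$. For a function $\chi$ on $[-1,1]$ define
$$\sigma_\chi(u)=\tfrac12+R(v(u))+\chi(x(u))-\chi(-1).\tag{1}$$
Since $x(\tan\frac\varphi2)=\cos\varphi$, we have
$$\sigma_\chi(\tan\tfrac\varphi2)+\sigma_\chi(-\tan\tfrac\varphi2)=1+2\chi(\cos\varphi)-2\chi(-1).\tag{2}$$
Our activation is $\sigma_\psi$ for a limit $\psi$ of polynomials $\psi_m$.

**Frequencies.** Fix an integer $b\ge3$ with $(b+2)/(b-2)\le1+\epsilon$. Put $F_0=\{0\}$ and $N_0=1$. For $m\ge1$, let $P_m$ be the least power of two greater than $2|F_{m-1}|$. Let $N_m$ be the least integer $\ge4N_{m-1}$ such that
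$$N_m\not\equiv\pm j\pmod{P_m}\quad\text{for all }j\in F_{m-1}.\tag{3}$$
It exists because fewer than $P_m$ residues are excluded. Put
$$F_m=\{0,1,\dots,m^b\}\cup\{N_1,\dots,N_m\}.$$
The $P_m$ are nondecreasing, $P_m\le8m^b$, and $N_m\le4N_{m-1}+P_m$.

Denote by $T_j$ the Chebyshev polynomial with $T_j(\cos\varphi)=\cos j\varphi$, and by $V_m$ the real span of the $T_j$ with $j\in F_m$. The space $V_m$ contains all polynomials of degree at most $m^b$, and its members have degree $2^{O(m)}$.

**Tables.** Shattering $r$ programs involves $2^r$ parameter vectors. It is essential that we look at only polynomially many of them at a time.

**Definition 4** A *table* of format $(r,s,W)$ is a list of $r$ programs of length $s$ with $W\le s$ parameters, in which the values of the constants are left open. An *assignment* specifies these constants and $rs$ parameter vectors. It determines an $r\times rs$ matrix, whose entry $(i,j)$ is the output of program $i$ at the $j$-th parameter vector. The table *realizes* a matrix $\Pi$ of signs $\pm1$ if, for some assignment, all entries are nonzero and have the signs $\Pi$.

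There are finitely many tables of each format. An assignment consists of at most $2rsW$ real numbers, and computing its matrix takes at most $r^2s^2$ evaluations of the activation.

For a table and a sign matrix $\Pi$, consider the set of all $\chi\in V_m$ such that the table realizes $\Pi$ with the activation $\sigma_\chi$. This set is open in $V_m$, because the outputs for a fixed assignment depend continuously on $\chi$. Let $\mathcal O_m$ be the finite collection of these sets for all formats with $r^2s^2\le m^b$. The boundary of an open set is nowhere dense, so the union of the boundaries of the sets in $\mathcal O_m$ is nowhere dense in $V_m$.

**Coefficients.** Write $\|\cdot\|$ for the maximum norm on the complex disc $|z|\le5$. Start with $\psi_0=0$ and $\rho_0=\min(\mu/2,\eta/5)$. Stage $m$ consists of three choices.

1. Choose $a_m>0$ with $\|a_mT_{N_m}\|<\rho_{m-1}/3$.
2. Choose $\psi_m\in V_m$ on none of the boundaries of the sets in $\mathcal O_m$, with $\|\psi_m-\psi_{m-1}-a_mT_{N_m}\|<a_m/10$.
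3. Choose $\delta_m>0$ such that every $\chi\in V_m$ with $|\chi-\psi_m|<\delta_m$ on $[-1,1]$ belongs to exactly the same sets of $\mathcal O_m$ as $\psi_m$. Put $\rho_m=\min(a_m/10,\delta_m/3)$.

Since $a_m<\rho_{m-1}/3$, the closed balls of radius $\rho_m$ around $\psi_m$ are nested, and their radii tend to zero. Hence the $\psi_m$ converge uniformly on the disc to a function $\psi$ which is holomorphic in its interior, real on $[-1,1]$, and satisfies $\|\psi-\psi_m\|\le\rho_m$ for all $m$. From now on, $\sigma=\sigma_\psi$.

**Lemma 5** *The following statements hold.*

*(i) $\sigma$ is real-analytic and definable in $\mathbb R_{\rm an}$. It has limits $0$ and $1$, and it satisfies $\sigma'>0$ and $|\sigma-\mathrm{sgd}|<\eta$. The limit $\kappa=\lim_{u\to\infty}u^2(1-\sigma(u))$ exists and is positive.*

*(ii) On $[-1,1]$ we have $|\psi-\psi_{m-1}-a_mT_{N_m}|\le a_m/5$.*

*(iii) If $r^2s^2\le m^b$, then every sign matrix which a table of format $(r,s,W)$ realizes with $\sigma$ is also realized with $\sigma_{\psi_m}$.*

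Part (iii) holds without any bound on the weights or the inputs. It reduces the upper bound to algebraic activations, for which we can count.

**Lemma 6** *Let $\chi$ be a polynomial and $E=\max(2,\deg R,2\deg\chi)$. With the activation $\sigma_\chi$, a table of format $(r,s,W)$ realizes at most $\big(22\,r^2s\,(6E)^s\big)^{2rsW}$ sign matrices.*

## 5 Generalization ability

Theorem 3 limits what can be inferred from the height of the training data.

**Corollary 7** *Consider the activation and the architecture of Theorem 3(b). For every sufficiently large $t$ there is a distribution on classified trees of height at most $t$ with the following property. For every training set of at most $2^{ct-1}$ examples, some choice of weights has training error $0$ and true error at least $1/2$.*

Indeed, take the uniform distribution on the shattered trees and give all of them class $0$. Then choose weights which assign class $0$ exactly to the training trees. So for this activation, a bound as in [10, Theorem 11] must be exponential in the height.

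The bound for structured outputs in [10, Theorem 12] is exponential in two quantities: the input height $t_x$, and the depth $t$ down to which the outputs are compared. The second exponential can be avoided by a routine application of Sauer's lemma.

Consider an architecture $g_Y^{\rm dec}\circ h\circ f_y^{\rm enc}$ as in [10], with fan-out $k\ge2$ and real numbers as output labels. The network $g$ maps a code to a label and the codes of $k$ subtrees. Decoding stops on the set $Y$ of codes whose first coordinate is at most $0$. We use the following truncated and bounded form of the loss in [10]. It is $1$ if the output $X$ and the target $X'$ differ in structure within the first $t$ levels. Otherwise it is $\sum_ip_i\min(1,|X_i-X_i'|)$, summed over the nodes of these levels, with fixed $p_i\ge0$ of total at most $1$.

**Theorem 8** *Assume the activation is $\sigma$, all inputs have height at most $t_x$, and $\nu\ge2$ independent examples are given. With probability at least $1-\delta$, for all weights, the squared difference between the training error and the true error for this loss is*
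$$O\!\left(\frac{\Delta\log(\nu k^t)+\log(1/\delta)}{\nu}\right),\qquad \Delta=\big(W^2(k^{t_x}+t)\big)^{1+\epsilon}.$$
*For the logistic activation the same holds with $\Delta$ polynomial in $W$, $k^{t_x}$, and $t$.*

Thus the depth of the outputs costs only polynomially many examples, while the height of the inputs can cost exponentially many. This contrasts with the number of neurons, where decoding is the expensive direction [10, Theorems 6 and 8].

## 6 Conclusions

Branching can raise the capacity of a fixed network from nearly linear to exponential in the height. This happens on purely symbolic data and for a monotonic, analytic, o-minimal activation. For this activation, unfolding the network and counting the nodes gives the correct order $2^{\Theta(t)}$.

We have not determined the order for the logistic function. Uniform closeness does not transfer VC dimensions, and our lower bound uses large weights and very small outputs. The example shows that a subexponential bound for the logistic function would have to use more than its monotonicity, analyticity, o-minimality, and polynomial feedforward capacity. Its differential equation is the natural candidate, and it is open whether a Pfaffian activation can exhibit the exponential separation.

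## Appendix

### Proof of Lemma 5

**Proof:** (i) The function $\psi$ is analytic in a neighborhood of $[-1,1]$, and $v$ and $x$ are analytic and semialgebraic. So $\sigma$ is analytic and definable in $\mathbb R_{\rm an}$. Its limits follow from (1). Moreover, $|\sigma-\mathrm{sgd}|<\eta/2+2\rho_0<\eta$.

Cauchy's estimate on discs of radius $4$ gives $|\psi'|\le\rho_0/4\le\mu/8$ on $[-1,1]$. Therefore
$$\sigma'(u)=\frac{R'(v(u))-4v(u)\,\psi'(x(u))}{(1+u^2)^{3/2}}>0.$$
As $u\to\infty$, we have $u^2(1-v(u))\to\frac12$ and $u^2(1+x(u))\to2$. Hence $\kappa=\frac12R'(1)-2\psi'(-1)>0$.

(ii) This follows from the second choice and $\|\psi-\psi_m\|\le a_m/10$.

(iii) Fix an assignment which realizes $\Pi$ with $\sigma$. Let $x_0,\dots,x_K$ be the distinct numbers among $-1$ and the values $x(u)$, where $u$ ranges over the arguments of $\sigma$ in the computation of the matrix. Then $K\le r^2s^2\le m^b$.

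Let $I$ be the polynomial of degree at most $K$ which interpolates $\psi-\psi_m$ at these points. A divided difference of order $j$ is a value of the $j$-th derivative divided by $j!$. By Cauchy's estimate, those of $\psi-\psi_m$ are at most $\rho_m4^{-j}$ in absolute value. Newton's interpolation formula gives
$$|I|\le\sum_{j=0}^K\rho_m4^{-j}2^j\le2\rho_m<\delta_m\quad\text{on }[-1,1].$$
This estimate holds however close the points are to each other.

The polynomial $\chi=\psi_m+I$ belongs to $V_m$, and $\sigma_\chi$ agrees with $\sigma$ at all the arguments which occur. By induction on the instructions, the assignment yields the same matrix with $\sigma_\chi$ as with $\sigma$. So $\chi$ lies in the set of $\mathcal O_m$ associated with this table and $\Pi$. By the third choice, $\psi_m$ lies in this set as well. $\square$

### Proof of Lemma 6

**Proof:** Regard the assignment as a vector $\xi$ of $p\le2rsW$ variables, and consider one entry of the matrix.

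We first express its values by polynomials in $\xi$ and in square roots. Each variable of $\xi$ has degree $1$, and each root is given a degree when it is introduced. We claim that the value of instruction $j$ is a fraction $A/B$ of such polynomials, both of degree at most $E^j$, with $B$ positive for every $\xi$.

This is clear for constants and parameters. Sums and products at most double the degree. If instruction $j$ applies $\sigma_\chi$ to $A/B$, introduce $z=\sqrt{A^2+B^2}>0$ and give it the degree $E^{j-1}$. Then
$$v(A/B)=A/z,\qquad x(A/B)=(B^2-A^2)/z^2.$$
By (1), the new value has the denominator $z^E$ and a numerator of degree at most $E^j$. This proves the claim. In particular, the sign of the output is the sign of a polynomial of degree at most $E^s$.

Next we eliminate the roots, starting with the last one. Let $z$ be the last remaining root and $z^2=S$ its defining relation. Replacing $z^2$ by $S$ does not increase the degree. So a polynomial of degree at most $D$ takes the form $Q_0+Q_1z$, where $Q_0$ and $Q_1$ do not contain $z$. Since $z>0$, its sign is determined by the signs of
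$$Q_0,\qquad Q_1,\qquad Q_0^2-Q_1^2S,$$
and these have degree at most $2D$. After at most $s$ such steps, the sign of the entry is determined by the signs of at most $3^s$ polynomials in $\xi$, each of degree at most $(2E)^s$.

We use Warren's bound in the form given in [8]: $L\ge p$ polynomials of degree at most $D$ in $p$ variables take at most $(8eDL/p)^p$ sign vectors in $\{-1,0,1\}^L$. Thus the number is at most $(22DL)^p$, which is trivially true for $L<p$ as well. The matrix has $r^2s$ entries, so we may take $L=r^2s\,3^s$ and $D=(2E)^s$. $\square$

### Proof of Theorem 3

**Proof:** The analytic properties of $\sigma$ are contained in Lemma 5(i).

*Part (a).* Assume $r$ programs are shattered, and fix a parameter vector for each of the $2^r$ subsets. Subtract from every program a positive constant which is smaller than all positive outputs at these vectors. This adds two instructions and makes all these outputs nonzero. After padding, all programs have the same length, which we call $s$ again.

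The programs form a table of format $(r,s,W)$. The parameter vector of each column can be chosen separately, so the table realizes all $2^{r^2s}$ sign matrices with $\sigma$. Put $m=\lceil(rs)^{2/b}\rceil$. By Lemma 5(iii), it also realizes all of them with $\sigma_{\psi_m}$.

Apply Lemma 6 to $\chi=\psi_m$, for which $\log E=O(m)$. Taking logarithms and dividing by $rs$, we obtain
$$r\le2W\big(s\log_2(6E)+\log_2(22r^2s)\big)=O\big(Ws\,(rs)^{2/b}\big).$$
Hence $r^{1-2/b}=O((Ws)^{1+2/b})$, and $r=O((Ws)^{1+\epsilon})$ by the choice of $b$. The statement about architectures follows with $s=O(Wn)$.

*Part (b).* We proceed in four steps.

*Step 1: Isolating one frequency.* For a function $\chi$ on $[-1,1]$ put
$$\Lambda_m\chi(\varphi)=\sum_{j=0}^{P_m-1}\cos\frac{2\pi N_mj}{P_m}\;\chi(\cos\varphi_j),\qquad \varphi_j=\varphi+\frac{2\pi j}{P_m}.$$
Summing geometric series gives, with congruences modulo $P_m$,
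$$\Lambda_mT_i(\varphi)=\frac{P_m}{2}\big(\mathbf 1[i\equiv N_m]+\mathbf 1[i\equiv-N_m]\big)\cos i\varphi.$$
By (3), $\Lambda_m$ annihilates $V_{m-1}$, which contains $\psi_{m-1}$ and the constants. By Lemma 5(ii), $\Lambda_m\psi$ therefore differs from $a_m\Lambda_mT_{N_m}$ by at most $P_ma_m/5$. If $|\cos N_m\varphi|\ge\frac12$, then $|a_m\Lambda_mT_{N_m}(\varphi)|\ge P_ma_m/4$. In this case $\Lambda_m\psi(\varphi)$ is nonzero and has the sign of $\cos N_m\varphi$.

*Step 2: Prescribing the signs.* For either sign, the set where $\pm\cos N\varphi\ge\frac12$ consists of intervals of length $2\pi/(3N)$, repeated with period $2\pi/N$. Every closed interval of length $8\pi/(3N)$ contains one of them. Since $N_{m+1}\ge4N_m$, each such interval for $N_m$ contains intervals of both signs for $N_{m+1}$.

Hence, for every $M$ and all signs $e_1,\dots,e_M$, there is a nondegenerate interval on which $e_m\cos N_m\varphi\ge\frac12$ for all $m\le M$. Choose $\varphi$ in this interval with $\varphi/\pi$ irrational. Then $\Lambda_m\psi(\varphi)$ has the sign $e_m$ for every $m\le M$, and $1+\cos\varphi_j>0$ for all angles $\varphi_j$ which occur.

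*Step 3: Terms of small height.* Fix $M\ge2$ and put $P=P_M$. The alphabet consists of the binary symbols $+$ and $\times$, the unary symbols $\sigma$ and $\mathrm{inv}$, and six constant symbols. We interpret $\mathrm{inv}(u)$ as $u^{-2}$ for $u>0$, and the constant symbols as
$$1,\quad-1,\quad\cos\varphi,\quad\sin\varphi,\quad\cos(2\pi/P),\quad\sin(2\pi/P).$$
Terms are binary trees, with $\perp$ in unused positions.

A complex multiplication, carried out on real and imaginary parts, adds at most three to the height. By repeated squaring, the real and imaginary parts of $e^{2\pi ia/P}$ and $e^{i\varphi}e^{2\pi ia/P}$ have terms of height $O(\log P)$ for $0\le a<P$. Since $P_m$ divides $P$ for $m\le M$, this provides terms for $\cos\varphi_j$, for $\sin\varphi_j$, and for the coefficients of $\Lambda_m$. A bounded number of further levels gives
$$u_j=\tan(\varphi_j/2)=\sin\varphi_j\cdot(1+\cos\varphi_j)\cdot\mathrm{inv}(1+\cos\varphi_j).$$
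Let $\tau_m$ be the term
$$\sum_{j=0}^{P_m-1}\cos\frac{2\pi N_mj}{P_m}\,\big(\sigma(u_j)+\sigma(-u_j)\big),$$
with the sum arranged as a balanced tree. By (2), and because $\Lambda_m$ annihilates constants, its value is $2\Lambda_m\psi(\varphi)$.

The terms $\tau_1,\dots,\tau_M$ have height $O(\log P)=O(\log M)$. They do not depend on $\varphi$; only the interpretation of two constant symbols does. By Step 2, their values take every pattern of strict signs.

*Step 4: The architecture.* Encode the ten symbols by unit vectors, with coordinates $\ell_+,\ell_\times,\ell_\sigma,\ell_{\rm inv},\ell_1,\dots,\ell_6$. Let $c_1,\dots,c_6$ be the values of the constant symbols, and give $\perp$ the value $0$. The value of a node is obtained from the values $y_1,y_2$ of its subtrees by
$$\Phi(\ell,y_1,y_2)=\ell_+(y_1+y_2)+\ell_\times y_1y_2+\ell_\sigma\sigma(y_1)+\ell_{\rm inv}\,\mathrm{inv}\big(1+\ell_{\rm inv}(y_1-1)\big)+\sum_{i=1}^6c_i\ell_i.$$
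At every node of our terms, the argument of $\mathrm{inv}$ in this formula is positive. Since $4yy'=(y+y')^2-(y-y')^2$, the map $\Phi$ is a fixed composition of affine maps, squares, $\sigma$, and $\mathrm{inv}$.

Choose $w$ with $\sigma''(w)\ne0$, which is possible because $\sigma$ is not affine. As $\delta\downarrow0$,
$$\frac{\sigma(\delta u)-\sigma(0)}{\delta\sigma'(0)}\to u,\qquad
\frac{\sigma(w+\delta u)+\sigma(w-\delta u)-2\sigma(w)}{\delta^2\sigma''(w)}\to u^2,\qquad
\frac{1-\sigma(u/\delta)}{\kappa\delta^2}\to u^{-2}.$$
The first two limits are locally uniform on $\mathbb R$. The third is locally uniform on $(0,\infty)$, by Lemma 5(i).

Replace each square and $\mathrm{inv}$ in $\Phi$ by the corresponding expression. Store the resulting value $y$ in one further neuron as $\sigma(\delta y)$, and let the parent recover it approximately by the first expression. All affine maps are absorbed into the weights and biases. This yields a network $f$ with encoding dimension $1$ whose graph does not depend on $M$, $\varphi$, or $\delta$. The initial context is $\sigma(0)$. The linear output neuron computes $(z-\sigma(0))/(\delta\sigma'(0))$ from the code $z$ of the root.

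By induction on the height and locally uniform convergence, the output on $\tau_m$ tends to the value of $\tau_m$ as $\delta\downarrow0$. For each sign pattern, a sufficiently small $\delta$ therefore reproduces all $M$ signs. So one architecture shatters $M$ trees of height $O(\log M)$ for every $M\ge2$, which proves (b). $\square$

The same approximation of squares lets a fixed recurrent architecture iterate $y\mapsto2y^2-1$ from the initial value $\cos\varphi$. On the unary sequence of length $2j$ it approximates $\cos4^j\varphi$. The argument of Step 2 then shows that $\lfloor t/2\rfloor$ sequences of length at most $t$ are shattered.

### Proof of Theorem 8

**Proof:** Define the code and the label at each of the fewer than $k^t$ positions in the first $t$ levels by applying $g$ along the path to this position, ignoring the stopping rule. Each coordinate of such a code, and each such label, is computed by a program of length $O(W(k^{t_x}+t))$.

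For each example and each position, test whether the code lies in $Y$. If the target has a label $X_i'$ at this position, also test whether the output label exceeds $X_i'+j/\nu$, for all integers $j$ with $|j|\le\nu$. This gives at most $\nu k^t(2\nu+2)$ tests. By Theorem 3(a), every shattered set of tests has size $O(\Delta)$. For the logistic function, the polynomial bound of [11] is used instead; see also [2, Theorem 8.14].

By Sauer's lemma, the tests have at most $K=\exp(O(\Delta\log(\nu k^t)))$ joint outcomes. Two weight vectors with the same outcome produce the same structure in the first $t$ levels, and their losses differ by at most $1/\nu$ on every example. Hence on every sample the loss class has a $1/\nu$-cover of size $K$.

By Pollard's inequality [4, Theorem 29.1], if a class of $[0,1]$-valued functions has a $\gamma/8$-cover of size $K$ on every sample of size $\nu$, then a uniform deviation larger than $\gamma$ has probability at most $8K\exp(-\nu\gamma^2/128)$. Choose $\gamma^2=128\ln(8K/\delta)/\nu$. Then $\gamma\ge8/\nu$, and the claim follows. $\square$
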